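# Trading Weight for Size in k-ary Neural Networks: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $k$-ary neural network models an analog network whose neurons have $\log k$ bits of precision. Obradovic and Parberry showed that a network of $z$ such neurons can be given weights $\pm1$ with constant slowdown and size $O((z+k)^4\log^3(z+k))$, which is exponential in the precision. We determine the true cost for all $k\ge z^2$. Size $\Theta(z^2\log k/\log(z\log k))$ is sufficient and, in the worst case, necessary. More generally, for every $W\ge1$, the cost of using integer weights of magnitude at most $W$ is $\Theta(z+z^2\log k/\log(Wz\log k))$. The upper bound has constant slowdown, and the lower bound allows any slowdown. For smaller $k$, unit weights can be obtained in size $O(z^2+z^{3+\varepsilon}/k)$. We also reduce the dependence on $k$ of the simulation by binary neurons from $k^4\log^3k$ to $\sqrt{k\log k}$, which is optimal.

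## 1 INTRODUCTION

A neuron with $k$ excitation levels forms a weighted sum of its inputs and reports how many of its $k-1$ thresholds the sum has reached. Obradovic and Parberry (1990, 1992) proposed networks of these *$k$-ary neurons* as a model of analog computation with limited precision. Their central result is that the precision of the weights can be limited too. For a network of size $z$, Theorems 5.1, 6.5 and 6.6 of their 1990 paper provide, respectively, with at most constant slowdown:

- integer weights of $O((z+k)\log(z+k))$ bits, in size $z$;
- unit weights, in size $O((z+k)^4\log^3(z+k))$;
- unit weights and binary neurons, in size $O(z^4k^4\log^3(zk))$.

The last two bounds are polynomial in $z$ only when the neurons have $O(\log z)$ bits of precision.

Later work has concentrated on $k=2$. Håstad (1994) and Alon and Vu (1997) showed that a single neuron can need $\Omega(z\log z)$ bits per weight. Goldmann, Håstad and Razborov (1992) and Goldmann and Karpinski (1998) showed that one extra layer and polynomial size suffice to remove large weights from a constant depth circuit. These simulations are very economical in depth, but when applied to each threshold of a $k$-ary neuron they use at least $k-1$ gates. For networks with real-valued rectified linear neurons, Ou, Schenkel and Bölcskei (2024) reduce the precision of the weights by increasing depth. We know of no earlier unit-weight simulation of $k$-ary networks whose size is subpolynomial in $k$.

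We will show that for $k\ge z^2$ the worst-case size needed with integer weights of magnitude at most $W$ is

$$\Theta\left(z+\frac{z^2\log k}{\log(Wz\log k)}\right).\tag{1}$$

The upper bound is Theorem 6.1 and the lower bound is Theorem 8.1. The two ends of this tradeoff are tight forms of the first two results listed above. Theorem 7.1 improves the third.

The idea is to regard a neuron as a search in a sorted table, and the thresholds of the simulating neurons as the memory of a data structure. We borrow several devices from the theory of data structures, and credit them where they occur. The difficulty is to finish the search in constant depth with only a constant number of neurons for each digit of the weighted sum.

## 2 K-ARY NETWORKS AND SIMULATION

Let $\mathbf Z_k=\{0,\dots,k-1\}$. Logarithms are to base two, and $[P]$ is 1 if $P$ holds and 0 otherwise. Throughout, $z,k\ge2$ and $W\ge1$ are integers.

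A *$k$-ary neural network* has a finite set of processors, one real weight $w(u,v)$ for each ordered pair of processors, and real thresholds $h_1\le\dots\le h_{k-1}$ for each processor. Its *size* is the number of processors. Each processor $u$ has a state $x_u\in\mathbf Z_k$. When $v$ is updated, its state becomes the number of its thresholds that are at most $\sum_u w(u,v)x_u$. The network is *$W$-bounded* if all weights are integers of magnitude at most $W$, and has *unit weights* if it is 1-bounded. An acyclic network is a *circuit*, and its processors are *gates*.

The input processors start with the input, and the others start in state 0. A computation updates a set of processors at each step, and terminates when no update would change any state. The output is then read from the output processors. The computation is *fully parallel* if every processor is updated at every step.

We say that $M_2$ *simulates* $M_1$ if the following hold on every input.

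1. For each computation of $M_1$ that terminates in time $t$, some computation of $M_2$ terminates in time $O(t+1)$ with the same output.
2. If the former computation is fully parallel, the latter can be taken to be fully parallel.

Condition 1 is the $O(t)$-equivalence of Obradovic and Parberry. Condition 2 strengthens our upper bounds. It is also the condition used in our lower bounds, since it prevents the order of updates from supplying the answer.

The *transition map* $F:\mathbf Z_k^z\to\mathbf Z_k^z$ of a network describes one fully parallel step. It is enough to compute this map.

**Lemma 2.1 :** If the transition map of $M$ is computed by a $W$-bounded circuit of constant depth and size $s$, then $M$ is simulated by a $W$-bounded network of size $O(s)$. The same holds for binary circuits and networks, with the states of $M$ encoded in binary.

**Proof:** Keep the input in processors $u$ which copy their own states. With $O(s)$ gates, compute the map $G(y,u,g)$ which equals $F(y)$ if the bit $g$ is 1, and equals the initial configuration of $M$ on input $u$ if $g=0$. (Multiplication by a bit is described in Section 4.) Insert copying gates so that the circuit has $c=O(1)$ layers above its inputs, each reading only the preceding one. Identify the last layer with $y$. Let $g$ be the end of a chain of $c$ processors, of which the first computes the constant 1 and each other copies its predecessor.

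In the fully parallel computation, $y(t+c)=G(y(t),u,g(t))$ and $g(t)=[t\ge c]$. Hence for $(i+1)c\le t<(i+2)c$, the vector $y(t)$ is the configuration of $M$ after $i$ parallel steps. Once $y$ stops changing, the other layers settle within $c$ steps.

For any other computation of $M$, first update the layers in order, and then the chain in order. For each step of $M$, update layers $1,\dots,c-1$ and then the part of $y$ that $M$ updates. A final pass through the layers leaves the network stable. $\square$

## 3 NEURONS AS RANK FUNCTIONS

The *rank* of $S$ among the *keys* $\kappa_1\le\dots\le\kappa_{k-1}$ is the number of $i$ with $\kappa_i<S$. The following normal form comes from the determinant argument of Muroga, Toda and Takasu (1961), applied after the thresholds have been eliminated.

**Lemma 3.1 :** The output $f(x)$ of a $k$-ary neuron on $x\in\mathbf Z_k^z$ is the rank of
$$S=1+\sum_{l=1}^z w_l\xi_l$$
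among $k-1$ fixed keys, where each *literal* $\xi_l$ is either $x_l$ or $k-1-x_l$. The weights $w_l$, the keys and $S$ are nonnegative integers of $O(z\log(zk))$ bits.

**Proof:** Consider the inequalities $w\cdot(x-y)\ge1$, one for each pair with $f(x)>f(y)$. If there are none, take $w=0$. Otherwise a multiple of the original weight vector satisfies them. A minimal face of this polyhedron has the form $\{w:Aw=\mathbf1\}$, where the rows of $A$ are linearly independent vectors $x-y$. Choose a basis of the columns of $A$, set the other coordinates of $w$ to zero, solve, and multiply by the absolute value of the determinant. By Cramer's rule we obtain an integer solution of the inequalities with $|w_l|\le z!\,k^z$.

Complement the variables which have negative weights, and put $S_0=\sum_l|w_l|\xi_l$. Let $\kappa_i$ be the least value of $S_0$ at a point where $f\ge i$, or $1+\max S_0$ if there is no such point. Then $f(x)\ge i$ iff $\kappa_i<S_0(x)+1$. $\square$

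## 4 THRESHOLD CIRCUITS FOR TABLES AND CARRIES

We say that a quantity has *cost* $O(s)$ if it can be computed from quantities already available by $O(s)$ further $k$-ary gates in constant depth. Weights are unit weights unless we say otherwise.

By a choice of thresholds, a gate can apply any nondecreasing function $\mathbf Z\to\mathbf Z_k$ to its weighted sum. Thus a single gate computes a constant, a copy, a complement, an AND or OR of any number of bits, a comparison, or $\lfloor x/c\rfloor$ for a fixed positive integer $c$. A single gate also computes $cx$, or a signed sum, whenever the result is known to lie in $\mathbf Z_k$. It follows that the product $ex=\max(0,x-(k-1)(1-e))$ with a bit $e$ has cost $O(1)$. So does each base $B$ digit $\lfloor x/B^j\rfloor-B\lfloor x/B^{j+1}\rfloor$ of $x$.

**Lemma 4.1 :** Let $T:\mathbf Z_M\to\mathbf Z_V$ be any table, where $M,V\le k$.

(a) If $(M-1)(V-1)<k$, then $T(x)$ has cost $O(1)$. In particular, this holds if $V=2$.

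(b) If $B\ge2$ and $MB\le k$, then $T(x)$ has cost $O(1+\log V/\log B)$.

**Proof:** Write $T(x)=T(0)+T^+(x)-T^-(x)$, where $T^+(x)$ and $T^-(x)$ are the total rise and total fall of $T$ up to $x$. Both are nondecreasing and at most $(M-1)(V-1)$, which proves (a). For (b), apply (a) to each base $B$ digit of $T$, scale the digits, and add. $\square$

Next we store tables indexed by sparse sets of strings. A *tabulation hash* (see Carter and Wegman, 1979) is a function $H(P)=\sum_jR_j(P_j)$ on strings over $\mathbf Z_B$. If the entries of the tables $R_j$ are independent and uniform in $\mathbf Z_M$, then two distinct strings of equal length collide with probability at most $1/M$. We combine this with the displacement method of Tarjan and Yao (1979) and Pagh (1999).

**Lemma 4.2 :** Let $B\ge2$ and $U\subseteq\mathbf Z_B^d$, with $|U|\le u$ and $5Bdu\le k$. Every function $U\to\mathbf Z_k$ has cost $O(d+\log k/\log B)$.

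**Proof:** Take independent tabulation hashes $H,H'$ with entries in $\mathbf Z_{2u}$. Let $b_a$ be the size of the class $\{P\in U:H(P)=a\}$. The expectation of $\sum_ab_a^2$ is at most $3u/2$, and the pair $(H,H')$ fails to be injective on $U$ with probability at most $1/8$. We can therefore fix the hashes so that the pair is injective and $\sum_ab_a^2\le3u$.

Process the classes in order of decreasing size. For class $a$, choose a shift $E(a)\in\{0,\dots,3u\}$ so that the addresses $H'(P)+E(a)$ of its members avoid all addresses used so far. This is possible because the number of forbidden shifts is at most $b_a\sum b_{a'}\le\sum b_{a'}^2\le3u$, where $a'$ ranges over the earlier classes.

Now $H'(P)+E(H(P))$ is injective on $U$ and less than $5du$. The two hashes cost $O(d)$ by Lemma 4.1(a). The table $E$, and the table taking addresses to function values, cost $O(\log k/\log B)$ by Lemma 4.1(b). $\square$

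We also need carry propagation in linear size. The last step below is a standard prefix computation (compare Chandra, Fortune and Lipton, 1985).

**Lemma 4.3 :** Let $k\ge4$, $m\le k^2$ and $Q\ge2$. Let $T_0,\dots,T_{m-1}$ be $W$-bounded linear forms in available gates, with values in $[0,2Q-2]$. The carries $c_0=0$, $c_{j+1}=\lfloor(T_j+c_j)/Q\rfloor$ have total cost $O(m)$ with $W$-bounded weights.

**Proof:** One gate computes $\sigma_j=[T_j\ge Q-1]+[T_j\ge Q]$, and $c_{j+1}=\lfloor(\sigma_j+c_j)/2\rfloor$. Divide the positions into $\mu=\lceil m/\lambda\rceil$ blocks of length at most $\lambda=\lfloor\log k\rfloor-1$. In a block starting at $a$, induction gives
$$c_{a+i}=\Big[c_a+\sum_{t<i}2^t\sigma_{a+t}\ge2^i\Big].\tag{2}$$
Each term $2^t\sigma_{a+t}$ is less than $k$ and takes one gate. So it suffices to find the carries into the blocks.

Say that a block *generates* if it emits a carry when it receives none, and *propagates* if it emits one when it receives one. Both bits are given by (2). For each dyadic interval $I$ of blocks, $|I|+1$ gates decide whether some block of $I$ generates while all later blocks of $I$ propagate. The blocks preceding block $j$ form a union of at most $\log(2\mu)$ dyadic intervals. A carry enters block $j$ iff one of these intervals has the stated property and all blocks between it and $j$ propagate. This takes $O(\mu\log(2\mu))=O(m)$ gates in all. $\square$

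## 5 THRESHOLD CIRCUITS FOR SEARCHING

In this section $B\ge2$. The keys and the query $S=s_1\cdots s_d$ are strings in $\mathbf Z_B^d$, ordered lexicographically. Keys may be repeated.

We first search among somewhat fewer than $k$ keys. As in Willard (1983), we look for the point where the query leaves the tree of key prefixes. As in Beame and Fich (2002) and Bille, Gørtz and Stordalen (2022), we hash many prefixes in parallel. We cannot afford a dictionary for every prefix length, so we use one-bit tests which admit false positives (Bloom, 1970). The point of the proof is that all of these errors together leave only $O(K)$ surviving prefixes of each length.

**Lemma 5.1 :** If $K\ge1$ and $15B^2d^2K\le k$, then the rank of $S$ among $K$ fixed keys has cost $O(d+\log k/\log B)$.

**Proof:** Let $M=BdK$. We will choose a tabulation hash $H$ with tables $R_j:\mathbf Z_B\to\mathbf Z_M$. A string of length $j$ *passes* if its hash equals that of the length $j$ prefix of some key. It is *live* if all of its prefixes, including itself, pass.

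Let $\Phi_j$ count the pairs $(P,i)$ such that $P$ is live, has length $j$, and has the same hash as the length $j$ prefix of key $i$. Then $\Phi_0=K$, and there are at most $\Phi_j$ live strings of length $j$.

Suppose that $R_1,\dots,R_{j-1}$ are fixed, and choose $R_j$ at random. If $(Pc,i)$ is counted by $\Phi_j$, then $P$ is live. If moreover $c$ is the $j$th digit of key $i$, then the terms $R_j(c)$ cancel and $(P,i)$ is counted by $\Phi_{j-1}$. There are at most $\Phi_{j-1}$ pairs of this kind. There are at most $\Phi_{j-1}BK$ other candidates $(Pc,i)$, and each is counted with probability at most $1/M$. Thus some choice of $R_j$ gives
$$\Phi_j\le(1+1/d)\,\Phi_{j-1}.$$
Making these choices in turn, we obtain $\Phi_j<3K$ for all $j\le d$.

The *exit* of $S$ is its shortest prefix that does not pass, or $S$ itself if $S$ is live. It is either the whole query or a prefix of no key, so it determines the rank. Every exit extends a live string by one digit, so there are at most $3KBd=3M$ exits. Let $\tilde S$ be $S$ with all digits after its exit replaced by zero. It has the same exit as $S$, and hence the same rank.

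The values $R_j(s_j)$ cost $O(1)$ each by Lemma 4.1(a). The hash of each prefix of $S$ is less than $dM\le k$ and takes one more gate. Whether that prefix passes is a one-bit table of its hash. To form $\tilde S$, retain $s_j$ iff all prefixes of length less than $j$ pass. The cost so far is $O(d)$. Since $\tilde S$ takes at most $3M$ values, Lemma 4.2 with $u=3M$ supplies the rank. $\square$

We now refine an approximate rank among a full set of $k-1$ keys. We use the observation of Fredman and Willard (1993) that a small set of keys branches in only a few positions.

**Lemma 5.2 :** Let $B^{10}\le k$ and $D=B^3$, and let $\Delta$ be a positive integer. Let $r$ be the rank of $S$ among $\kappa_1\le\dots\le\kappa_{k-1}$. Given $S$ and $v=\lfloor r/(D\Delta)\rfloor$, the value $\lfloor r/\Delta\rfloor$ has cost $O(d+B^{10}/W)$ with $W$-bounded weights.

**Proof:** Let *window* $v$ consist of the keys with indices $(Dv+i)\Delta\le k-1$, where $1\le i<D$. No index belongs to two windows. We have $\lfloor r/\Delta\rfloor=Dv+c$, where $c$ is the rank of $S$ in window $v$. It suffices to compute $c$.

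For each window we choose a hash $H_v(P)=\sum_jR_j(v,P_j)$ which separates distinct prefixes of equal length of its keys. Choose the tables in order of $j$. If the window has equally many distinct prefixes of lengths $j$ and $j-1$, take $R_j(v,\cdot)=0$. This preserves separation. Otherwise choose the entries at random from $\mathbf Z_{D^2}$. Two distinct prefixes with the same last digit are already separated. Two with different last digits collide with probability at most $D^{-2}$. There are fewer than $D^2$ pairs, so some choice succeeds.

The second case occurs fewer than $D$ times. Hence $0\le H_v(P)<D^3=B^9$ for every string $P$, whether or not it is a prefix of a key.

The number $B\,R_j(v,s_j)$ is less than $B^7$ and is a function of $Bv+s_j$. Since $v<k/B^3$, this index lies in a range of length at most $k/B^2+B\le k/B$. By Lemma 4.1(b), $B\,R_j(v,s_j)$ costs $O(1)$.

If a key in window $v'$ has prefix $P$ of length $j-1$ and next digit $b$, define its *$j$th code* to be
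$$B^{10}v'+B\,H_{v'}(P)+b.$$
The code determines $v'$, $H_{v'}(P)$ and $b$. Let $\varphi_j(X)$ be the number of keys, in all windows together, whose $j$th code is less than $X$. This is a nondecreasing function with values in $\mathbf Z_k$, so a gate can apply it. Put
$$X_j=B^{10}v+\sum_{i<j}B\,R_i(v,s_i),$$
$$a_j=\varphi_j(X_j+s_j)-\varphi_j(X_j),\qquad e_j=\varphi_j(X_j+s_j+1)-\varphi_j(X_j+s_j).$$
The number $X_j$ occurs only within weighted sums, and never as a state. The term $B^{10}v$ is supplied by $\lceil B^{10}/W\rceil$ copies of $v$, shared by all $j$. Apart from these copies, $a_j$ and $e_j$ cost $O(1)$.

Suppose that $j=1$, or that $s_1\cdots s_{j-1}$ is a prefix of a key in window $v$. By separation, $a_j$ counts the keys of that window which have this prefix and a next digit less than $s_j$. Likewise $e_j$ counts those which have this prefix and next digit $s_j$. By induction, $s_1\cdots s_j$ is a prefix of a key in the window iff $e_1,\dots,e_j$ are all positive. Classifying the keys less than $S$ by their first difference from $S$ gives
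$$c=\sum_{j=1}^d a_j\,[e_i>0\text{ for all }i<j],$$
which costs $O(d)$. $\square$

**Theorem 5.3 :** Suppose that $B^{10}\le k$ and $d\le B^{C}$ for a constant $C$. The rank of $S$ among any $k-1$ fixed keys is computed by a $W$-bounded $k$-ary circuit of constant depth and size $O(d+\log k/\log B+B^{10}/W)$.

**Proof:** Let $L$ be the least power of $D=B^3$ that is at least $15B^2d^2$. If $L\ge k$ then $\lfloor r/L\rfloor=0$. Otherwise Lemma 5.1, applied to $\kappa_L,\kappa_{2L},\dots$, computes $\lfloor r/L\rfloor$. Now apply Lemma 5.2 with $\Delta=L/D,L/D^2,\dots,1$. There are $\log_DL=O(1)$ applications. $\square$

## 6 SIMULATION WITH BOUNDED WEIGHTS

We can now prove the main result. What remains is to present each weighted sum to the search circuit as a sufficiently short string.

**Theorem 6.1 :** Fix $0<\varepsilon\le1$. Every $k$-ary neural network of size $z$ is simulated by a $W$-bounded $k$-ary neural network of size
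$$O\left(\Big\lceil\frac{z^{1+\varepsilon}}k\Big\rceil\Big(z+\frac{z^2\log(zk)}{\log(Wz\log k)}\Big)\right).$$
The constants in the size and the slowdown depend only on $\varepsilon$.

**Proof:** By Lemma 2.1 it suffices to compute the transition map in constant depth. Assume first that $k\ge z^{1+\varepsilon}$ and that $k\ge k_0$, a sufficiently large constant depending on $\varepsilon$. Put
$$N=z\log k,\qquad p=1+\frac N{\log(WN)},\qquad Y=\min\{k,\max(W,\sqrt N)\},\qquad B=\lfloor Y^{\varepsilon/10}\rfloor.$$
We must achieve cost $O(zp)$.

Since $z\le k^{1-\varepsilon/2}$, we have $N\le k$ and $Y\ge\sqrt N$. Consequently $B\ge2$, $\log B=\Theta(\log Y)$, $B^{10}\le k$ and $N\le B^{O(1)}$. Also $B^{10}/W\le\max(1,\sqrt N/W)=O(p)$, because $p=\Theta(N/\log N)$ when $W<\sqrt N$.

Put each neuron in the form of Lemma 3.1, so that its numbers have $O(N)$ bits. Compute the $2z$ literals and the constant 1.

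*Case 1: $W\le k^6$.* Here $WN\le k^7$ and $WN\le\max(W,\sqrt N)^3$. Thus $(WN)^{1/7}\le Y\le WN$, and $\log B=\Theta(\log(WN))$. Let $Q$ be the largest power of $B$ not exceeding $k^{\varepsilon/5}$. Then $Q\ge k^{\varepsilon/10}$.

Split every literal into $O(1)$ base $Q$ digits. Call these digits, together with the constant 1, $u_1,\dots,u_n$, where $n=O(z)$. For each neuron, $S$ is a nonnegative integer combination of the $u_l$. Choose $m=O(z)$ so that $S$, the coefficients and the keys are all less than $Q^m$. Expanding the coefficients in base $Q$ gives
$$S=\sum_{j<m}S_jQ^j,\qquad S_j=\sum_l\alpha_{lj}u_l,\qquad 0\le\alpha_{lj}<Q.$$
We have $S_j<nQ^2=O(k^{1-\varepsilon/10})$, so $S_j<k$.

There are two ways to supply the multiples of one digit $u_l$ to all $z$ neurons. We may use one gate for each of the $O(z^2)$ products $\alpha_{lj}u_l$. Alternatively, we may compute $(W+1)^au_l$ for each power $(W+1)^a<Q$, and use the base $W+1$ digits of $\alpha_{lj}$ as weights. The cheaper way takes
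$$O\big(\min\{z^2,\ 1+\log k/\log(W+1)\}\big)$$
gates. If $W\ge\sqrt N$, the second term is $O(p)$. If $W<\sqrt N$, then $\min(z^2,\log k)\le N^{2/3}=O(p)$. Hence the multiples of all the digits cost $O(zp)$, and each $S_j$ then takes one gate.

Simultaneously replace every $S_j$ by $(S_j\bmod Q)+\lfloor S_{j-1}/Q\rfloor$, where $S_{-1}=0$. This costs $O(m)$, and preserves $\sum S_jQ^j$ since $S<Q^m$. It changes an upper bound $Q+X$ on the $S_j$ into $Q+X/Q$. After $O(1)$ repetitions all $S_j$ are at most $Q$. Lemma 4.3 now gives the carries, and hence the base $Q$ digits $S_j+c_j-Qc_{j+1}$ of $S$.

Split these into base $B$ digits. There are $d=O(N/\log B)=O(p)$ of them, and $m\le d$. Since also $\log k/\log B=O(p)$, Theorem 5.3 completes the neuron at cost $O(p)$.

*Case 2: $W>k^6$.* Here $Y=k$. Let $Q=\lfloor W/k^2\rfloor\ge k^4$, so that $\log Q=\Theta(\log(WN))$. Choose $m=O(p)$ so that $S$, the weights and the keys are less than $Q^m$. A base $Q$ digit is now too large to be a state, so we represent it by a linear form.

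Expanding the weights in base $Q$ gives $S=\sum_{j<m}S_jQ^j$, where $S_j$ is a linear form in $z$ literals and the constant 1 with coefficients in $\mathbf Z_Q$. Thus $0\le S_j<k^2Q$. The quotient $q_j=\lfloor S_j/Q\rfloor$ equals $kq_j'+q_j''$, where
$$q'_j=\lfloor S_j/(kQ)\rfloor,\qquad q''_j=\lfloor(S_j-kQq'_j)/Q\rfloor$$
take one $W$-bounded gate each. Put $T_j=S_j-Qq_j+q_{j-1}$, with $q_{-1}=0$. These are $W$-bounded linear forms with values in $[0,2Q-2]$, and $S=\sum T_jQ^j$. After Lemma 4.3 has been applied, each base $Q$ digit $s_j=T_j+c_j-Qc_{j+1}$ of $S$ is a $W$-bounded linear form in available gates.

Let $\kappa_{ij}$ be the corresponding digit of key $i$, and define
$$\psi_j(s)=\#\{i:\kappa_{ij}<s\}+\#\{i:\kappa_{ij}\le s\}.$$
Each of the two terms of $\psi_j(s_j)$ takes one gate. The difference $\psi_j(s)-\psi_j(\kappa_{ij})$ has the same sign as $s-\kappa_{ij}$. Applying $\psi_j$ in position $j$ of the query and of every key therefore preserves the rank.

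Encode $\psi_j\le2k-2$ by the $O(1)$ base $B$ digits of $\lfloor\psi_j/2\rfloor$, padded to a fixed length and followed by the parity of $\psi_j$. This encoding preserves order and costs $O(1)$. We now have strings of length $d=O(m)$ over $\mathbf Z_B$, and $\log k/\log B=O(1)$. Theorem 5.3 again completes the neuron at cost $O(p)$.

*Small $k$.* Finally, suppose that $k<k'=\max(k_0,\lceil z^{1+\varepsilon}\rceil)$. Regard the neurons as $k'$-ary by adding thresholds that are never reached, and build the $k'$-ary circuit above. Replace each of its gates, with output $y$, by $\lceil(k'-1)/(k-1)\rceil$ gates with outputs
$$y^{(i)}=\min\{k-1,\max(0,\,y-i(k-1))\},\qquad i=0,1,\dots$$
These are nondecreasing functions of the same weighted sum, so they are $k$-ary gates. They add up to $y$, so we give each of them the outgoing weights of the old gate. The inputs and outputs are less than $k$ and are represented by $y^{(0)}$ alone. The size grows by a factor $O(\lceil z^{1+\varepsilon}/k\rceil)$, and $\log k'=O(\log(zk))$. $\square$

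Taking $W=1$, we obtain unit weights for all $z$ and $k$ in size
$$O\left(\frac{z^2\log k}{\log(z\log k)}+\frac{z^{3+\varepsilon}}k\right).$$
This is polynomial in $z$ even when $k$ is exponential in a polynomial in $z$.

## 7 SIMULATION BY BINARY NEURONS

Searching is also useful when the simulating neurons are binary, although the tables must then be kept in the connections. The components here are classical. We use multiple addition in the manner of Chandra, Stockmeyer and Vishkin (1984), and the division of a table into rows and columns familiar from circuit synthesis (see Lupanov, 1973).

**Theorem 7.1 :** Every $k$-ary neural network of size $z$ is simulated, with input and output encoded in binary, by a unit-weight binary neural network of size
$$O\big(z^3\log^2(zk)+z^{3/2}\sqrt{k\log(zk)}\big).$$

**Proof:** Apply Lemma 3.1 to a neuron and expand the literals in terms of the input bits and their negations. After adding a common constant to $S$ and the keys, $S$ is a sum of at most $\ell$ numbers whose bits are constants, input bits or negated input bits. Here $\ell=O(z\log(zk))$ is chosen so that $S$ and the keys are less than $2^\ell-1$. By Lemma 2.1, it suffices to find the rank in constant depth with $O(\ell^2+\sqrt{k\ell})$ gates.

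For the sum $y$ of each column, compute all the bits $[y\ge t]$. Any one-bit function
$$\theta(y)=\theta(0)+\sum_{t\ge1}(\theta(t)-\theta(t-1))[y\ge t]$$
then takes one unit-weight gate. Thus $O(\ell^2)$ gates give the column sums in binary, and reduce $S$ to a sum of $\lambda=\lceil\log(\ell+1)\rceil$ numbers.

Cut these numbers into blocks of $\mu=\lceil\log\lambda\rceil$ columns. The total of a block is less than $2^{2\mu}$. It is found in the same way with $O(\lambda^2)$ gates, using copies to supply place values. The totals of the even blocks do not overlap, nor do those of the odd blocks. This leaves two numbers, which carry lookahead adds with $O(\ell^2)$ gates.

A table with $R$ entries of $m$ bits, where $R$ is a power of two, can be read with $O(\sqrt{Rm}+m)$ gates. Arrange it in $\gamma$ columns, where $\gamma\le R$ is a power of two of order $\max(1,\sqrt{R/m})$. Decode the row and the column with $R/\gamma+\gamma$ gates. Each of the $\gamma m$ bits of the selected row is an OR of row indicators, and $O(\gamma m)$ more gates select the column.

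Let $D$ be the least power of two with $D^4\ge k$. Pad the list to $D^4-1$ keys with copies of $2^\ell-1$. We find the four base $D$ digits of the rank in four rounds. In each round, the digits already known address a table containing the $D-1$ keys that separate the values of the next digit. Compare each of these with $S$ using $O(\ell)$ gates, and count those which are smaller. The table has $R\le D^3$ and $m\le D\ell$. A round therefore takes $O(\sqrt{k\ell}+D\ell)$ gates, and $D\ell\le D^2+\ell^2=O(\sqrt k+\ell^2)$. $\square$

## 8 LOWER BOUNDS

A counting argument shows that Theorem 6.1 uses the thresholds as efficiently as possible, up to a constant factor.

**Theorem 8.1 :** Let $z\ge4$. The following hold even if arbitrary slowdown is allowed.

(a) For every $k\ge z^2$ and $W\ge1$, there is a $k$-ary network of size $z$ all of whose $W$-bounded $k$-ary simulations have size $\Omega(z+z^2\log k/\log(Wz\log k))$.

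(b) For every $k\ge2$, there is a $k$-ary network of size $z$ all of whose unit-weight binary simulations have size $\Omega(z\sqrt{k\log k})$.

**Proof:** Let $n=\lfloor z/2\rfloor$. Take $n$ input processors which retain their states, $n$ output processors, and an idle processor if $z$ is odd. Each output processor forms $\sum_{i=1}^nk^{i-1}x_i$ and has as its thresholds an arbitrary $(k-1)$-element subset of $\{1,\dots,k^n-1\}$. These networks are stable after one parallel step. They compute
$$\binom{k^n-1}{k-1}^n\ge k^{n(n-1)(k-1)}=2^{\Omega(z^2k\log k)}$$
distinct functions. A simulating network computes the same function in its fully parallel computation, so distinct functions need distinct simulations.

Suppose that all of them have $W$-bounded $k$-ary simulations of size at most $s$, which we pad to exactly $s$. Clearly $s\ge n$. There are $(2W+1)^{s^2}$ choices of weights, and at most $s^{2s}$ choices of input and output processors. Each weighted sum is an integer of magnitude at most $sW(k-1)$, so the thresholds can be taken from a set of $2sW(k-1)+2$ integers. The number of sorted threshold lists for one processor is then
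$$\binom{2sW(k-1)+k}{k-1}\le\big(e(2sW+2)\big)^{k-1}.$$
Taking logarithms,
$$s(s+k)\log(sW)=\Omega(z^2k\log k).\tag{3}$$

Let $X=z^2\log k$. If $s\ge k$, then $k\ge z^2$ gives $k/\log k\ge z^2/(2\log z)$, and so $s\ge X/(2\log z)$, which suffices. If $s<k$, then (3) gives $s\log(sW)=\Omega(X)$. In that case either $s\ge X$, or $\log(sW)\le\log(XW)\le2\log(Wz\log k)$. This proves (a).

For (b), the same count shows that unit-weight binary networks of size $s$ compute only $2^{O(s^2)}$ functions. Hence $s^2=\Omega(z^2k\log k)$. $\square$

Theorem 6.1 with $\varepsilon=1$ and Theorem 8.1(a) together establish (1) for all $z\ge4$, $k\ge z^2$ and $W\ge1$, with absolute constants.

## 9 CONCLUSION

For neurons with at least $2\log z$ bits of precision, the tradeoff between weight and size is now known to within a constant factor. In this range, the worst case admits linear size exactly when weights of $\Omega(z\log k)$ bits are allowed. It admits unit weights in polynomial size exactly when the precision $\log k$ is polynomial in $z$.

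The results also separate the two kinds of unit-weight neuron exponentially. For fixed $z\ge4$, the worst case requires $\Theta(\log k/\log\log k)$ $k$-ary neurons, but $\Theta(\sqrt{k\log k})$ binary ones. The saving relies on the freedom, which is part of the model of Obradovic and Parberry, to choose the thresholds of each neuron separately.

We have not tried to minimize the constant slowdown. The exact tradeoff for $k<z^2$, and the exact dependence on $z$ in Theorem 7.1, remain open.
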